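# Learning with Recall Is Intractable on a Fixed Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper concerns rational agents who receive i.i.d. private signals about an unknown state and exchange beliefs over a network. Memoryless learning rules are motivated by the expectation that Bayesian updating becomes intractable as the history of observations lengthens. Known hardness results do not confirm this, because they encode the hard instance in a growing network. We prove that the history alone suffices. There is a single network, in which all agents receive binary signals of the same accuracy, where it is PSPACE-complete to decide from an agent's history whether her belief is exponentially close to zero or to one. Doing so also requires, unconditionally, memory linear in time. With other finite signals, PSPACE-completeness holds on an undirected network of nine agents. The difficulty extends to almost sure behavior: on a fixed acyclic network, it is undecidable from the signal structure whether an agent learns as fast as an observer of all her ancestors' signals. We also characterize the digraphs on which every agent matches that observer exactly, for all signal structures. They include directed circles and rooted trees, and on them a log-linear rule with bounded recall is fully Bayesian.

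## I. Introduction & Background

Suppose that the members of a fixed group each receive a new private signal every period and report their beliefs to their neighbors. An isolated agent can forget her past, since her current belief summarizes it. An agent in a network may be unable to do so. Her neighbors' reports overlap, and the meaning of a new report depends on what its author could have inferred from earlier ones.

Rahimian and Jadbabaie [1] cite the burden of this growing history as a reason to study learning without recall, and a similar premise underlies [2], [3]. They bound the learning rate of a rational agent by that of an observer who sees the signals of all her ancestors. They then show that a memoryless rule achieves a fraction $1/l$ of this bound on a directed circle of length $l$. Two questions remain. Is the history really an obstacle to rational updating? And when does rational updating attain the bound?

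The closest results on the first question are due to Hązła, Jadbabaie, Mossel and Rahimian. They prove NP-hardness and #P-hardness when agents reveal beliefs, and PSPACE-hardness when agents reveal binary actions [4], [5]. They explain in [5] why their PSPACE argument fails for exact beliefs. In these works each agent receives a single signal and the network is part of the input, so for any fixed network and finite signal structure the problem is a finite table lookup. In epistemic logic, van der Meyden [6] obtained PSPACE-complete behavior from perfect recall in a fixed finite environment, but there the designer chooses both the dynamics of the environment and the agents' programs. Here the state is static, signals are conditionally independent across agents and time, and an agent can say nothing but her belief.

On the positive side, Gaussian models allow efficient updating [7], and local updating is exact on trees of cliques [8]. The loss of information through overlapping reports is studied in [9], [10].

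We show that rational updating is PSPACE-complete when the network and signal structure are fixed and the history is the only input (Theorems 2 and 3). We show that the second question is undecidable (Theorem 4). We also identify exactly the networks in which overlapping reports never delay or lose information (Theorem 1). From [4], [5] we borrow the idea of constraining hidden signals by prescribing the reports of auxiliary agents. That repeating an unchanged belief can convey information goes back to [11].

Section II sets up the model, and Section III treats the tractable networks. Section IV proves the hardness results, Section V proves undecidability, and Section VI concludes.

## II. The Model

*Notation:* The $n$ agents are the vertices of a digraph $\mathcal G$ without self-loops. Agent $i$ observes the agents in $\mathcal N(i)$, and edges point toward the observer. We write $d(k,i)$ for the number of edges in a shortest path from $k$ to $i$, and call $k$ an *ancestor* of $i$ if $d(k,i)<\infty$. A *source* is an agent who observes nobody.

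### A. Signals

The state $\theta$ is uniform on $\{+,-\}$. At each time $t=0,1,\dots$, agent $i$ receives a signal $s_{i,t}$ from a finite set, with positive probabilities $\ell_i(\cdot\mid\theta)$. All signals are independent given $\theta$. The network and likelihoods are common knowledge. Let

$$z_i(t)=\sum_{\tau=0}^{t}\log\frac{\ell_i(s_{i,\tau}\mid+)}{\ell_i(s_{i,\tau}\mid-)},$$

with $z_i(t)=0$ when $t<0$ or $t=-\infty$.

### B. Beliefs

The *history* of $i$ at time $t$ consists of her signals through time $t$ and her neighbors' beliefs through time $t-1$. Her belief $\mu_{i,t}$ is the probability of $\theta=+$ given this history. Thus $\lambda_{i,t}=\log(\mu_{i,t}/(1-\mu_{i,t}))$ is the log-likelihood ratio of the history.

The history is a function of the signals $s_{k,\tau}$ with $\tau\le t-d(k,i)$, whose log-likelihood ratio is

$$\Lambda_{i,t}=\sum_k z_k(t-d(k,i)).$$

We say that $i$ *pools* if $\lambda_{i,t}=\Lambda_{i,t}$ for all times and all realizations.

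If $\lambda'_t$ is the log-likelihood ratio of any data that determine the history, then $\mathbb E\{e^{\lambda_{i,t}-\lambda'_t}\mid+\}=1$. Markov's inequality and the Borel–Cantelli lemma give, almost surely under $\theta=+$,

$$\lambda_{i,t}\le\lambda'_t+2\log t\quad\text{for all large }t.\tag{1}$$

Taking $\lambda'_t=\Lambda_{i,t}$ recovers the bound of [1]:

$$\limsup_{t\to\infty}\frac{\lambda_{i,t}}t\le R_i^{\mathcal G}:=\sum_{k:\,d(k,i)<\infty}D_{KL}\big(\ell_k(\cdot\mid+)\,\|\,\ell_k(\cdot\mid-)\big).$$

For a fixed network with rational likelihoods, beliefs are computable in polynomial space. Indeed, $\mu_{i,t}$ is a ratio of sums over the signal arrays consistent with the history, so it is a fraction with $O(t)$ bits. One enumerates the arrays and tests consistency by recursively computing the neighbors' earlier beliefs. The recursion has depth at most $t+1$.

## III. The Case of Gated Networks

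Call $\mathcal G$ *gated* if for every $i$ and every ancestor $k\ne i$ there is a *gate* $g\in\mathcal N(i)$ such that

$$d(k,j)=d(k,g)+d(g,j)\quad\text{for all }j\in\mathcal N(i).$$

Suppose $\mathcal G$ is gated and fix $i$. Let $u_g(t)$ be the sum of $z_k(t-d(k,g))$ over the ancestors $k\neq i$ with gate $g$. For these ancestors $d(k,i)=d(k,g)+1$. Grouping by gates gives

$$\begin{aligned}u_j(t)&=\Lambda_{j,t}-z_i(t-d(i,j))-\sum_{g\in\mathcal N(i)\setminus\{j\}}u_g(t-d(g,j)),\\ \Lambda_{i,t}&=z_i(t)+\sum_{j\in\mathcal N(i)}u_j(t-1).\end{aligned}\tag{2}$$

If the neighbors of $i$ have pooled through time $t-1$, then (2) computes $\Lambda_{i,t}$ from her history. Since $\Lambda_{i,t}$ is the log-likelihood ratio of finer data, $\lambda_{i,t}=\Lambda_{i,t}$. By induction, everyone pools.

Conversely, suppose an ancestor $k\neq i$ has no gate. Let $g\in\mathcal N(i)$ minimize $d(k,g)$. Then $d(k,j)<d(k,g)+d(g,j)$ for some $j\in\mathcal N(i)$. Among these $j$, let $J$ be the set minimizing $d(k,j)$, and let $T$ be the minimum. Note that $g\notin J$ and $T\ge d(k,g)$.

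Give everyone signals in $\{-1,0,1\}$ with $\ell(s\mid\pm)\propto2^{\pm s}$. Consider the realization with

$$s_{k,0}=1,\qquad s_{g,d(k,g)}=-1,\qquad s_{j,T}=-1\quad(j\in J),$$

and all other signals zero. Then $\Lambda_{j,t}=0$ for all $j\in\mathcal N(i)$ and $t\le T$, while $\Lambda_{i,T+1}=-|J|\log4\ne0$. If everyone pooled, agent $i$ would have the same history at time $T+1$ as when all signals are zero, but a different belief. We have proved the following.

**Theorem 1.** *All agents pool, for every signal structure, if and only if $\mathcal G$ is gated. In that case rule (2), which stores at most $n$ past values of each of $|\mathcal N(i)|+1$ running sums, gives the Bayesian beliefs and attains the rate $R_i^{\mathcal G}$.*

**Remark 1.** The circles, rooted trees and hybrid structures of [1] are gated. On a circle of length $l$, the rule reads $\lambda_{i,t}=\lambda_{i-1,t-1}+z_i(t)-z_i(t-l)$. In any gated network $O(\log t)$ bits of memory suffice, because each stored sum takes polynomially many values. Below we use one special case: an agent pools if her ancestors form a tree directed toward her.

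## IV. Bayesian Updates on a Fixed Network

We first describe a deletion process that can carry out any polynomial-space computation. We then show that two fixed networks execute it.

### A. Deleting Unbalanced Vertices

Let $\Gamma$ be a bipartite graph whose edges have signs. A vertex is *balanced* if it has equally many positive and negative edges. Set $\Gamma^0=\Gamma$, and obtain $\Gamma^{r+1}$ by deleting every edge that has an unbalanced endpoint in $\Gamma^r$. In our networks, edges will be possible worlds and vertices will be the private views of two agents. Announcing an unchanged belief will amount to announcing that one's vertex is balanced.

*The machine:* Let $\mathcal L$ consist of the words $u2u$ with $u\in\{0,1\}^*$, together with the words $22\phi$ where $\phi$ is the binary code of a true quantified Boolean formula. This language is PSPACE-complete. By [12], every PSPACE language is decided by an alternating Turing machine whose branches all halt in polynomial time. We may assume one tape and binary branching.

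We put this machine in a normal form. Accepting configurations have value 1, and rejecting ones have value 0. A configuration with one successor inherits its value. A configuration with three ordered successors, of values $a,b,c$, has value 1 exactly when $a+b\ne c$. The triples $(a,b,0)$ and $(a,0,1)$ compute disjunction and negation, so these two kinds of step suffice.

Let each halting configuration be its own single successor. Finally, add an initial state that is never re-entered and has two successors. The first has value 1 exactly when the input $w$ is not in $\mathcal L$, and the second exactly when $w\in\mathcal L$. Let $m$ be a polynomial in $|w|$ that exceeds $|w|+2$ plus the running time.

*The graph:* Consider words of length $m$ over a two-track alphabet $\Sigma$. The first track holds a configuration. The second lists the names of the transitions made so far, followed by blanks, as in [13].

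A *child* of such a word is obtained by making one transition and writing its name in the first blank. A word has no children if its list is full, or if its list has $m-1$ entries and its state is accepting. The last entry tells how to undo the last step, so every word has at most one parent.

Let $\Gamma_m$ join parents to children, with lists of even length on the left and lists of odd length on the right. All degrees are at most four. Assign $+1$ to the third transition of each triple and to the first initial transition, and assign $-1$ to all others. The sign of an edge is the product of these numbers over the child's list. So a vertex whose parent edge has sign $\sigma$ has no child, or one child edge of sign $-\sigma$, or three child edges of signs $-\sigma,-\sigma,\sigma$.

One deterministic finite automaton $\mathcal D$, independent of $m$, recognizes the edges and their signs by reading the two words in parallel. It checks the format and the parity of the lists. It checks that the first tracks differ by one local transition, and that the second tracks differ only by one entry naming that transition. It rejects if this entry occupies the last cell and the parent is accepting. It also multiplies the signs. We take $\mathcal D$ to have a transition for every pair of letters, and label its accepting states by the sign.

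*The deletions:* Let $x^w$ be the initial configuration with an empty list. Its component is the computation tree on $w$. For a nonroot vertex $v$ of depth $j$, put

$$T(v)=m-j-\operatorname{value}(v).$$

We claim that, provided its parent edge is present in $\Gamma_m^r$, the vertex $v$ is balanced for $r<T(v)$ and unbalanced for $r=T(v)$.

Every leaf has $T(v)=0$ and is unbalanced. Suppose the claim holds for the children of $v$. As long as $v$ has been balanced in all earlier rounds, its edge to a child $v'$ is present in $\Gamma_m^r$ exactly when $r\le T(v')$. Thus all its child edges are present for $r\le m-j-2$, and $v$ is balanced.

At $r=m-j-1$, precisely the edges to children of value 1 are missing. By the choice of signs, this unbalances $v$ exactly when $v$ has value 1. Otherwise the remaining child edges are missing one round later, and only the parent edge is left. This proves the claim.

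The same reasoning at the root, whose first edge is positive and second negative, gives the following.

**Lemma 1.** *In $\Gamma_m^0,\dots,\Gamma_m^{m-2}$, the vertex $x^w$ has one edge of each sign. In $\Gamma_m^{m-1}$ it has exactly one edge, which is positive if and only if $w\in\mathcal L$.*

### B. Identical Binary Signals

Let every agent receive a coin in $\{0,1\}$, with $\ell(1\mid+)=\ell(0\mid-)=p\in(1/2,1)$. Call 1 heads, and put $\rho=p/(1-p)$.

*Signed runs:* Extend $\mathcal D$ to an automaton $\mathcal D'$ with a new initial state $q_0$ and a new letter $\#$. On its first transition, $\mathcal D'$ chooses a sign $\sigma$. It keeps $\sigma$ in its state and otherwise follows $\mathcal D$. From a state labeled $\sigma$ by $\mathcal D$, it may read $(\#,\#)$, after which it reads only $(\#,\#)$. Every transition therefore has a sign, which is constant along a run.

Call a run from $q_0$ *regular* if its letters lie in $\Sigma$ at positions below $m$ and equal $\#$ at all later positions. For $1\le k\le m$, every pair of words in $\Sigma^k$ carries two regular runs, one of each sign. For $k>m$, the regular runs of length $k$ correspond bijectively, with signs, to the edges of $\Gamma_m$.

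*The network:* The following agents depend only on $\mathcal D'$.

1. There is a source $e_\delta$ for each transition $\delta$.
2. There is an *indicator* source for each of these properties of a transition: "its first letter is $a$" and "its second letter is $a$" for each letter $a$; "it ends in $q$" and "it does not start in $q$" for each state $q$; and "it is positive."
3. For each state $q$, a relay $R_q$ observes the source "it ends in $q$."
4. Each of the following sets $J$ is observed by its own pair of *testers*:
   - the set of all $e_\delta$;
   - for each indicator, that indicator together with the $e_\delta$ for which $\delta$ lacks the property;
   - for each state $q$, the relay $R_q$ together with the source "it does not start in $q$."
5. There are some *ballast* sources, whose number is fixed below.
6. Agents $A$ and $B$ observe each other, all testers and all ballast sources. In addition, $A$ observes the first-letter indicators and $B$ observes the second-letter indicators.

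*Prescribed reports:* Let $N_J(\tau)$ count the heads in $J$ at time $\tau$. If $J$ contains a relay, also count the coin of the relay's source at time $\tau-1$. Coins at negative times count as zero. By Remark 1 testers pool, so the change in a tester's belief at time $t$ reports exactly her own coin plus $N_J(t-1)$.

Prescribe $n_J(-1)=0$ and $n_J(\tau)=1$ for $\tau\ge0$, except that $n_J(0)=0$ for the set containing $R_{q_0}$. Let $P_t$ be the event that, at every time $\tau\le t$, the ballast coins are heads and the two testers of each $J$ report $n_J(\tau-1)+1$ and $n_J(\tau-1)$, respectively. Such reports occur exactly when the testers' coins are heads and tails, respectively, and $N_J(\tau-1)=n_J(\tau-1)$.

On $P_t$, at each time $\tau<t$, the first kind of test selects a single transition $\delta_\tau$. The second kind makes each indicator show heads exactly when $\delta_\tau$ has its property. The third kind says that $\delta_0$ starts in $q_0$, that $\delta_\tau$ starts where $\delta_{\tau-1}$ ends, and that all relay coins are tails. Hence the assignments of the coins involved in $P_t$ that satisfy it correspond bijectively to the runs of length $t$.

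Apart from the coin of the indicator "it is positive," the number of heads per period is the same in all runs. With that coin excluded and the coins of $A$ and $B$ counted as tails, tails outnumber heads before the ballast is added. Choose the number of ballast sources to make the two counts equal.

A set of $n_+$ positive and $n_-$ negative runs of length $k$ then has log-likelihood ratio equal to that of the coins with fixed head counts, plus

$$\Phi_k(n_+,n_-)=\log\frac{n_+\rho^k+n_-}{n_++n_-\rho^k}.$$

We set $\Phi_k=0$ for $k\le0$. For $k\ge1$, $\Phi_k$ vanishes exactly when $n_+=n_-$, and otherwise it is strictly monotone in $k$. By taking $m$ above a constant that depends on $p$, we can ensure that

$$\Phi_k(n_+,n_-)\ne-2\log\rho\qquad\text{for }k>m,\quad 1\le n_++n_-\le4.\tag{3}$$

*The dialogue:* On $P_t$, with the coins of $A$ and $B$ all tails, let $c_t$ be the log-likelihood ratio of the following coins:

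- those of the testers, the ballast, $A$ and $B$ through time $t-1$;
- those of the relays and other sources, except "it is positive," through time $t-2$;
- those of the first-letter indicators at time $t-1$, and that of $A$ at time $t$.

This is a deterministic integer multiple of $\log\rho$. By the choice of ballast, it equals a constant $c$ for all $t\ge1$. Define

$$E_t=P_t\cap\{\lambda_{A,\tau}=\lambda_{B,\tau}=c_\tau\text{ for all }\tau\le t\}.$$

Let $W_t$ be the set of all regular runs of length $t$ when $t\le m+1$, and let $W_{m+1+r}$ be the set of runs corresponding to the edges of $\Gamma_m^r$. We claim that a realization in $P_t$ with a regular run lies in $E_t$ exactly when its run is in $W_t$ and the coins of $A$ and $B$ through time $t$ are tails.

This is clear for $t=0$. Assume it for $t-1$, and take a realization in $E_{t-1}\cap P_t$ with a regular run. At time $t$, the history of $A$ is equivalent to the event $E_{t-1}$, the first letters of $\delta_0,\dots,\delta_{t-2}$, and two items independent of these given $\theta$. The two items are her indicators' coins at time $t-1$ and her own new coin. Therefore

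$$\lambda_{A,t}=c_t+\Phi_{t-1}(n_+,n_-)+2s_{A,t}\log\rho,\tag{4}$$

where $n_\pm$ count the runs in $W_{t-1}$ with those first letters. The same formula holds for $B$, with second letters.

For $t\le m+1$ the middle term of (4) vanishes. For $t=m+2+r$, the numbers $n_\pm$ count the edges at her vertex in $\Gamma_m^r$. By (3), she then announces $c_t$ exactly when her coin is tails and her vertex is balanced. Requiring this of both agents leaves precisely $\Gamma_m^{r+1}$, which proves the claim.

*The reduction:* Given $w$, write down the following history of $A$ at time $t=2m+1$. Her coins are tails. The testers, the ballast and $B$ report as in $E_{2m}$. Her indicators spell $x^w\#^{m+1}$. Every log-odds in this history is an explicit integer multiple of $\log\rho$, so the history is computable in polynomial time.

By Lemma 1 and the claim, this history has positive probability whether or not $w\in\mathcal L$. By (4),

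$$\lambda_{A,t}=c\pm(t-1)\log\rho,$$

with the plus sign exactly when $w\in\mathcal L$.

*Memory:* Take distinct $u,u'\in\{0,1\}^k$ with the same first bit and the same number of ones. The histories for $u2u$ and $u'2u$ supply identical observations after time $k$, since a source's belief depends only on her total number of heads. Through time $k$ they depend only on $u$ and $u'$, respectively. They require opposite answers, so $u$ and $u'$ must leave different memory states. One can choose $\binom{k-1}{\lfloor(k-1)/2\rfloor}$ such words.

Together with the polynomial-space algorithm of Section II, this proves our main result.

**Theorem 2.** *There is a digraph with an agent $A$ such that the following hold for every rational $p\in(1/2,1)$, when all agents receive binary signals of accuracy $p$. Here $\rho=p/(1-p)$, and $C$ depends only on $p$.*

*(a) Given a positive-probability history of $A$ at time $t$, it is PSPACE-complete to decide whether $\mu_{A,t}\ge1-C\rho^{-t}$ or $\mu_{A,t}\le C\rho^{-t}$, under the promise that exactly one holds.*

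*(b) Any deterministic procedure that reads her observations period by period, and always decides this correctly, must in the worst case retain $t-O(\log t)$ bits after period $t$. This holds regardless of its running time.*

**Remark 2.** The only directed circle in this network is the one formed by $A$ and $B$. Every other agent simply adds log-likelihood ratios.

### C. An Undirected Network of Nine Agents

The preceding network is large and is not strongly connected. Neither feature is necessary. Take the undirected path

$$X-X'-A-B-Y'-Y,$$

a further agent $S$, and two *hubs* adjacent to each other and to all seven others.

Each signal set will be a finite symmetric set of integers, with $\ell(s\mid\pm)\propto2^{\pm s}$. In this subsection logarithms have base 4, so each signal is its own log-likelihood ratio. Agents $X',A,B,Y'$ receive only the signal 0. The hubs share a signal set $\mathcal S_H$. Write $x_t,y_t,s_t$ for the signals of $X,Y,S$.

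*What the agents know:* Every $\lambda_{i,t}$ equals $s_{i,t}$ plus a function of the rest of her history, and that rest depends only on earlier signals. By induction, a hub at time $t$ knows all earlier signals. Her log-odds is her new signal minus $\zeta_t$, where $-\zeta_t$ is the sum of all signals before time $t$.

Agent $X'$ knows the beliefs of all the neighbors of $X$. By induction, her history at time $t$ is equivalent to $x_0,\dots,x_{t-1}$ together with the earlier beliefs of $A$ and the hubs. Given $\theta$, the signal $x_{t-1}$ is independent of the other items, so $\lambda_{X',t}$ is $x_{t-1}$ plus a function of them.

Consequently the history of $A$ at time $t$ is equivalent to $x_0,\dots,x_{t-2}$ together with the earlier beliefs of $A$, $B$ and the hubs. The same holds for $B$, with $y$ in place of $x$.

*A hidden state:* Both hubs announce log-odds zero through time $k$ exactly when both receive the signal $\zeta_\tau$ at each time $\tau\le k$. In that case $\zeta_0=0$ and

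$$\zeta_\tau+\zeta_{\tau+1}+x_\tau+y_\tau=-s_\tau\qquad(\tau<k).\tag{5}$$

This event involves the hubs' signals through time $k$ and the other signals through time $k-1$. Its realizations correspond bijectively to the solutions of (5) with all $\zeta_\tau\in\mathcal S_H$. The signals involved sum to $-\zeta_k+2\zeta_k=\zeta_k$. Each realization therefore has probability $C_k2^{\pm\zeta_k}$ under $\theta=\pm$, for a common constant $C_k$.

*Coding the automaton:* Add a state $f$ to $\mathcal D$. For each state $q$, letter $a\in\Sigma\cup\{\#\}$ and parity $\pi\in\{0,1\}$, choose codes $\kappa(q,\pi)$, $\alpha(a,\pi)$ and $\beta(a,\pi)$. All codes are distinct powers of five, and may be as large as we wish.

A *move* of parity $\pi$ on the letters $(a,b)$ is a tuple $(\zeta,\alpha(a,\pi),\beta(b,\pi),\zeta')$ of one of three kinds.

- If $\mathcal D$ goes from $q$ to $q'$ on $(a,b)$, allow $\zeta=\pm\kappa(q,\pi)$ and $\zeta'=\pm\kappa(q',1-\pi)$, with both signs free. If $q$ is initial and $\pi=0$, also allow $\zeta=0$.
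- On $(\#,\#)$, if $q$ has label $\sigma$, allow $\zeta=\pm\kappa(q,\pi)$ and $\zeta'=\sigma\kappa(f,1-\pi)$.
- On $(\#,\#)$, allow $\zeta=\sigma\kappa(f,\pi)$ and $\zeta'=\sigma\kappa(f,1-\pi)$, for either sign $\sigma$.

Let $\mathcal S_H$ consist of 0 and all $\pm\kappa$. The signals of $X$ and $Y$ are the numbers $\pm\alpha$ and $\pm\beta$, respectively. The signals of $S$ are the sums of the four entries of a move, and their negatives.

Let $\pi$ be the parity of $\tau$. Suppose that $\zeta_\tau$ is 0 or has the form $\pm\kappa(\cdot,\pi)$, and that $x_\tau=\alpha(\cdot,\pi)$ or $y_\tau=\beta(\cdot,\pi)$. Base-five expansions with digits in $\{-2,\dots,2\}$ are unique. Hence (5) yields a move of parity $\pi$ with middle entries $x_\tau,y_\tau$ and with $\{\zeta,\zeta'\}=\{\zeta_\tau,\zeta_{\tau+1}\}$. Parity forces $\zeta=\zeta_\tau$. By induction, when $A$ or $B$ sees letter codes of the proper parities, the realizations consistent with those codes and (5) are exactly the chains of moves carrying them.

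*The dialogue:* Consider chains whose letters are regular, as in Subsection B. For lengths $1\le k\le m$, the sign of $\zeta_k$ can be flipped without changing any letter. Thus $A$ and $B$ announce zero through time $m+1$.

For $k>m$, each edge of $\Gamma_m$ corresponds to exactly $2^m$ chains. If the edge has sign $\sigma$, these all end at $\zeta_k=\sigma K$, where $K=\kappa(f,k\bmod 2)$. A set of $n_+$ positive and $n_-$ negative edges thus has likelihood ratio

$$\frac{n_+4^K+n_-}{n_++n_-4^K},$$

which equals 1 exactly when $n_+=n_-$. By induction on $r$, the edges consistent with $A$, $B$ and the hubs announcing zero through time $m+1+r$ are precisely those of $\Gamma_m^r$.

Suppose these four agents announce zero through time $2m$, and $x_0,\dots,x_{2m-1}$ encode $x^w\#^m$. By Lemma 1 this has positive probability, and

$$\lambda_{A,2m+1}=\pm\kappa(f,0),$$

with the plus sign exactly when $w\in\mathcal L$.

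To write down the history of $A$, we still need the beliefs of $X'$ for $1\le t\le2m$. Given these letters and the hubs' zeros, the earlier zeros of $A$ are automatic, because both edges at $x^w$ survive in $\Gamma_m^{m-2}$. The chains of length $t-1$ that $X'$ considers possible therefore have log-likelihood ratio zero. So $\lambda_{X',t}=x_{t-1}$, and also $\lambda_{X',0}=0$. The reduction runs in polynomial time, and taking $\kappa(f,0)$ large gives the following.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is a finite rational signal structure on this undirected nine-agent network for which it is PSPACE-complete to decide, from a positive-probability history of $A$, whether $\mu_{A,t}\ge1-\varepsilon$ or $\mu_{A,t}\le\varepsilon$, under the promise that one holds.*

## V. The Rate of Rational Learning

Theorems 2 and 3 concern worst-case histories. We now turn to the almost sure learning rate, using a reduction from Post's correspondence problem.

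### A. Encoding a Correspondence Problem

An instance assigns two nonempty words over the digits $\{1,2\}$ to each letter of an alphabet $\Sigma$. For $x\in\Sigma^*$, let $\varphi(x)$ and $\psi(x)$ be the numbers whose ternary numerals are the two concatenations. It is undecidable whether there is a *solution*, that is, a nonempty $x$ with $\varphi(x)=\psi(x)$ [14]. We use a squaring device that is standard for probabilistic automata; see [15].

Appending a letter multiplies the vector $(1,\varphi,\psi)$, and hence its tensor square, by a nonnegative integer matrix. Read the entries of the latter matrices as numbers of parallel transitions among nine states, starting from the state $1\otimes1$. Take two copies of this automaton, called the positive and negative *parts*, and add two states $o_+,o_-$ and these transitions.

- From each of $o_\pm$, an opening letter $\langle$ leads to the starting state of each part.
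- A closing letter $\rangle$ leads from the positive states $\varphi^2,\psi^2$ to $o_+$, and from the negative states $\varphi\psi,\psi\varphi$ to $o_-$.
- Every $\Sigma$-transition of the positive part has a parallel copy with the letter $*$.

Let $n_\pm$ count the paths through the two parts with label $\langle x\rangle$, from a given one of $o_\pm$. For $x\in\Sigma^*$ we have $n_+=\varphi^2+\psi^2$ and $n_-=2\varphi\psi$. If $x$ contains $*$, then $n_-=0$. Whenever a path exists,

$$2\le\frac{3n_++n_-}{n_++n_-}\le3,\tag{6}$$

and the ratio equals 2 exactly when $x$ is a solution.

### B. A Network of Thirteen Agents

Each signal is uniform under $\theta=-$. Under $\theta=+$, its probability is proportional to the weight in the table. Choose distinct primes $p_a,p_q,p'_q>3$ for the letters $a$ and states $q$. Put $h(q)=1$ if $q=o_+$, and $h(q)=0$ otherwise.

| Agent | Observes | Signal | Weight |
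|---|---|---|---|
| $X$ | nobody | letter $a$ | $p_a$ |
| $U$ | nobody | state $q$ | $p'_q$ |
| $V$ | nobody | state $q$ | $p_q$ |
| $W$ | nobody | state $q$ | $(p_qp'_q3^{h(q)})^{-1}$ |
| $X'$ | $X$ | constant | $1$ |
| $V'$ | $V$ | constant | $1$ |
| $M$ | $X,U,V$ | transition $q\xrightarrow{a}r$ | $(p_ap'_qp_r)^{-1}$ |
| $M'$ | $U,V',W$ | bit $b$ | $3^b$ |
| $T$ | $W$ | state $q$ | $p_qp'_q3^{h(q)}$ |
| $A$ | $X',M,M',T$ | constant | $1$ |
| $C_1,C_2$ | $A$ | bit $s$ | $(3/2)^s$ |
| $O$ | $U,V,W,M,M',T,C_1,C_2$ | constant | $1$ |

The digraph is acyclic and does not depend on the instance. Every agent is an ancestor of $O$.

*Reports:* By Remark 1, agents $X',M,M',T$ pool. Up to a known constant, the ratio of such an agent's successive odds is the product of the weights of her newly pooled signals. Call this product her *report*.

Let *round* $\tau$ consist of the source signals $X_\tau,U_\tau,V_\tau,W_\tau$ at time $\tau$, and the signals $\delta_\tau,b_\tau,T_\tau$ of $M,M',T$ at time $\tau+1$. The time-zero signals of the last three agents contribute only factors known to both $A$ and $O$.

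By unique factorization, the reports for round $\tau$ are equivalent to $X_\tau$, the number $b_\tau-h(W_\tau)$, and the outcomes of several *comparisons*. A comparison either says only that two values are equal, or names both values. One of them compares $X_\tau$ with the letter of $\delta_\tau$, so $A$ learns every transition's letter. The others compare consecutive entries of

$$\operatorname{end}(\delta_{\tau-1}),\quad V_{\tau-1},\quad W_\tau,\quad U_\tau,\quad\operatorname{start}(\delta_\tau),$$

and compare $T_\tau$ with $W_\tau$. The first of these five comparisons arrives in round $\tau-1$, and the rest in round $\tau$.

Call these six states *link* $\tau$. The link is *tied* if all five comparisons report equality. Otherwise it is *cut*, and all six states are revealed. In round 0 there is no $V_{-1}$, so the report of $M'$ reveals $W_0$, and we regard link 0 as cut.

*The belief of $A$:* The likelihood ratio of all signals that can have reached $A$ is a known constant times the reports of $M$ and $T$ times $\prod_\tau3^{b_\tau}$. Her odds are the conditional expectation of this quantity, given her history, under $\theta=-$. In that state, all arrays consistent with her history are equally likely.

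Split the sequence of transitions into *stretches* at every cut link and before every opening letter. A cut link fixes the states on both sides. A tied link before an opening letter determines only whether that transition starts from $o_+$ or $o_-$, and these two states have identical continuations. Apart from that choice, the consistent paths therefore form a product over stretches.

Agent $A$ can decode $b_\tau$ unless three conditions hold: link $\tau$ is tied, $\delta_{\tau-1}$ has the closing letter, and $b_\tau=h(W_\tau)$. In that case, $b_\tau=1$ exactly when the stretch just completed passed through the positive part. If that stretch began inside a part, it began at a cut link, so the part is known. Otherwise the stretch is uniform over the paths with its label $\langle x\rangle$, and $b_\tau=1$ with probability $n_+/(n_++n_-)$.

The bits $b_\tau$ are thus conditionally independent, and later rounds do not change their conditional laws. So round $\tau$ multiplies the odds of $A$ by a factor known to $O$, times a number $F_\tau$. This number is 1, 3, or a ratio of the form (6).

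*The belief of $O$:* For $j=1,2$ we have $\lambda_{C_j,t}=\lambda_{A,t-1}+z_{C_j}(t)$. Hence $C_j$ shows $O$ the numbers $F_\tau(3/2)^{s}$, where $s$ is her bit at time $\tau+3$. Her earlier bits are revealed outright.

Suppose there is no solution. Then $F_\tau\in\{1\}\cup(2,3]$. This set is disjoint from its multiple by $3/2$, so $O$ decodes the bits of $C_1$ and $C_2$. She also decodes the signals of $U,V,W,M',T$, and obtains from $M$ the combined weight of the signals of $X$ and $M$. Thus she knows $\Lambda_{O,t}$, and she pools.

Suppose instead that $x$ is a solution. We construct two signal patterns.

- In the first, the transitions follow a positive path labeled $\langle x\rangle$ and then one opening transition. The other signals match this path, so that its letter comparisons succeed, its internal links are tied, and $b_\tau=h(W_\tau)$. The final factor is $F_\tau=2$, and we let both corresponding bits of $C_1,C_2$ be 1.
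- In the second, use the same states but replace the letters of $x$ by $*$ in the signals of both $X$ and $M$. Now $F_\tau=3$, and we let both bits be 0.

Complete the two patterns identically to assignments of all signals in a window of $L$ periods. Exchanging them changes no other $F_\tau$, whatever the signals outside the window. Since $2\cdot(3/2)=3$, it changes none of the observations of $O$. Yet the likelihood ratios of the two patterns differ by the factor $(3/2)^2$.

Divide time into windows of length $L$, and merge the two patterns into one symbol in each window. The merged windows are i.i.d. given $\theta$, and they determine the history of $O$. By the strict log-sum inequality, their divergence is less than $LR_O^{\mathcal G}$. Applying (1) to them, together with the strong law of large numbers, gives the following.

**Theorem 4.** *From an instance of Post's correspondence problem one can compute a finite rational signal structure on this fixed network with the following property, almost surely under $\theta=+$. If the instance has no solution, then $O$ pools and $\lambda_{O,t}/t\to R_O^{\mathcal G}$. If it has a solution, then $\limsup_t\lambda_{O,t}/t<R_O^{\mathcal G}$. Hence it is undecidable whether a rational agent attains the rate bound of [1].*

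## VI. Concluding Remarks

The growth of the history is by itself enough to make rational learning intractable. On gated networks, including those of [1], a few running sums carry everything an agent needs. On other fixed networks, even with identical binary signals, she needs memory linear in time and must solve a PSPACE-complete problem to learn which state she considers almost certain. There is also no algorithm that decides whether her effort achieves the pooled rate.

All of these results assume that beliefs are communicated exactly. The histories in Theorems 2 and 3 have exponentially small probability, and the rate loss in Theorem 4 may be arbitrarily small. It remains open whether some fixed network makes rational updating hard on typical histories.
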